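# The Price of Unknown Markovian Dependence in Large-Scale Shrinkage Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $n$ bounded means in $\mathbb R^p$, with $p$ fixed, from observations with standard Gaussian noise. The means are generated by an unknown stationary hidden Markov chain on an arbitrary state space. Its transition density with respect to the invariant law is bounded above and below by positive constants, but no smoothness, rank or identifiability condition is imposed. We prove that the minimax regret per observation, relative to the Bayes rule that knows the model, is
$$n^{-1}\exp\Big\{\sqrt{2p\log n\,\log\log n}+O\big(\sqrt{\log n}\big)\Big\}.$$
The total cost of learning the dependence is thus below every power of $n$ and above every power of $\log n$. The upper bound does not require the model to be true. For every fixed bounded sequence of means, one estimator matches the best such hidden Markov rule, chosen in hindsight, up to this remainder. If the upper bound on the transition density is dropped, the regret is polynomially larger. The results are information-theoretic, and the estimator is not computationally efficient.

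## 1 Introduction

Empirical Bayes shrinkage learns a prior from many parallel estimation problems. For independent normal means, Tweedie's formula reduces the task to learning a marginal density (Robbins 1956; Brown and Greenshtein 2009), and this can be done at a nearly parametric rate (Jiang and Zhang 2009). For bounded scalar means, the minimax regret is now known to have order $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy and Wu 2021; Chen and Wu 2026).

Means indexed by time or genomic position are seldom independent. Gang, Mukherjee and Sun (2020) extended Tweedie's formula to a two-state hidden Markov model (HMM) with a nonparametric non-null component, and found large numerical gains from using the dependence. Their analysis gives no regret rate and assumes that the iterates of their algorithm behave well. They also pointed to vector-valued observations as a next step. Their work raises a basic question: does nearly parametric regret survive when the dependence itself is modelled nonparametrically?

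Existing theory does not answer this. Guarantees for nonparametric HMMs usually fix the number of states and require the states to be distinguishable (De Castro, Gassiat and Le Corff 2017; Abraham, Gassiat and Naulet 2023). Han, Jiang and Wu (2024) remove the second requirement for prediction, but their bound grows quadratically with the number of states. For general state spaces, Lacour (2008) obtains rates for smooth transition densities under ordinary smooth noise, and Gassiat, Le Corff and Lehéricy (2020) prove identifiability and consistency. Han and Zhang (2026) obtain regret rates for correlated noise, with independent means and a coordinatewise benchmark.

The difficulty is that the Bayes rule depends appreciably on order $\log n$ neighbouring observations. Learning an unstructured Gaussian mixture in so many dimensions costs a power of $n$.

We show that this cost can be avoided, and we determine what replaces it. We assume bounded means and a transition density bounded above and below, which is the usual strong mixing condition of HMM theory (Cappé, Moulines and Rydén 2005). Under these assumptions we find the minimax regret, including the constant in its exponent. The lower bound already holds when the means themselves form a Markov chain. The upper bound holds for individual sequences of means, in the spirit of universal denoising (Weissman et al. 2005).

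Section 2 sets up the model and the oracle rules. Section 3 constructs the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2 Shrinkage estimation in a general hidden Markov model

### 2.1 Model and notation

We observe
$$X_i=\mu_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,I_p),\qquad i=1,\dots,n. \tag{1}$$
A *hidden Markov prior* $P$ consists of a stationary Markov chain $(\theta_i)$ on a standard Borel space, with invariant law $\nu$, and a family of laws $G_s$. Given the chain, the $\mu_i$ are independent with $\mu_i\sim G_{\theta_i}$. The noise is independent of the states and means.

**Assumption A1.** Every $G_s$ is supported in $[-A,A]^p$.

**Assumption A2.** The transition kernel is $q(s,s')\nu(ds')$, where $M^{-1}\le q\le M$.

A finite chain with positive transition probabilities $a_{jk}$ satisfies A2 with $M=1/\min a_{jk}$. Thus the model of Gang, Mukherjee and Sun is included when its means are bounded.

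Let $Q$ be the transition operator on $L^2(\nu)$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. To measure the effect of additional regularity, fix $\gamma\ge1/2$.

**Assumption A3.** $\sigma_j\le Mj^{-\gamma}$ for all $j$.

For $\gamma=1/2$ this follows from A2, because $\sum_j\sigma_j^2=\iint q^2\,d\nu\,d\nu\le M$. Write $\mathcal P_\gamma(A,M)$ for the priors satisfying A1–A3, and put
$$L=\log n,\qquad \Lambda=e^{\sqrt L},\qquad \mathcal E_n=\exp\sqrt{(p/\gamma)\,L\log L}.$$
Positive constants $c,C$ may change from line to line. They depend only on $A,p,\gamma$, and in lower bounds also on the fixed mixing constant. Throughout, $n$ is sufficiently large in terms of the same quantities.

### 2.2 The oracle estimator and the regret

Let $f_P$ be the density of $\boldsymbol X=(X_1,\dots,X_n)$ under $P$. The Bayes rule is given by Tweedie's formula,
$$\delta_P(\boldsymbol x)=\mathbb E_P(\boldsymbol\mu\mid \boldsymbol X=\boldsymbol x)=\boldsymbol x+\nabla\log f_P(\boldsymbol x).$$
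For two states this is the rule in Lemma 1 of Gang, Mukherjee and Sun. An oracle that also knows the states is not a useful benchmark here, since the states may determine the means. The minimax regret of a class $\mathcal P$ is
$$\mathrm{Reg}_n(\mathcal P)=\inf_{\hat{\boldsymbol\mu}}\sup_{P\in\mathcal P}\frac1n\Big\{\mathbb E_P\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2-\mathbb E_P\|\delta_P(\boldsymbol X)-\boldsymbol\mu\|^2\Big\}.$$
The expression in braces equals $\mathbb E_P\|\hat{\boldsymbol\mu}-\delta_P(\boldsymbol X)\|^2$.

### 2.3 The oracle estimator on a window

Put $\ell=\lceil\Lambda^3\rceil$, $N=2\ell+1$ and $W_i=\{i-\ell,\dots,i+\ell\}$. Call $i$ *interior* if $\ell<i\le n-\ell$. The *window rule* of $P$ is
$$\psi_P(x)=\mathbb E_P(\mu_i\mid X_{W_i}=x).$$
By stationarity it does not depend on $i$. The following lemma is the standard forgetting property of the smoother.

**Lemma 1.** For $P\in\mathcal P_\gamma(A,\Lambda)$, every $\boldsymbol x$ and every interior $i$, we have $|\delta_{P,i}(\boldsymbol x)-\psi_P(x_{W_i})|\le n^{-1}$.

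## 3 A data-driven estimator

### 3.1 Aggregating Tweedie rules

The hidden model need not be identifiable, so we work directly with its shrinkage rule. Let $\mathcal B=[-5\sqrt L,5\sqrt L]^{pN}$. An *$\eta$-net* is a set of window rules of priors in $\mathcal P_\gamma(A,\Lambda)$ that approximates every such rule to within $\eta$, uniformly on $\mathcal B$. Lemma 2 below provides finite nets. Write $\operatorname{div}_0$ for the divergence with respect to the central observation of a window.

**Algorithm 1.**

1. Fix a smallest $n^{-1}$-net $\psi_1,\dots,\psi_J$.
2. Set $\hat\mu^j_i=\psi_j(X_{W_i})$ for interior $i$, and $\hat\mu_i^j=0$ otherwise.
3. Compute Stein's (1981) unbiased risk estimate, up to a constant:
$$\mathrm{SURE}_j=\|\hat{\boldsymbol\mu}^j-\boldsymbol X\|^2+2\sum_{i\text{ interior}}\operatorname{div}_0\psi_j(X_{W_i}).$$
4. For a probability vector $w$, let $\hat{\boldsymbol\mu}^w=\sum_jw_j\hat{\boldsymbol\mu}^j$. Choose $\hat w$ to minimize
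$$\sum_jw_j\,\mathrm{SURE}_j-\tfrac12\sum_jw_j\|\hat{\boldsymbol\mu}^j-\hat{\boldsymbol\mu}^w\|^2 .$$
5. Report $\hat{\boldsymbol\mu}=\hat{\boldsymbol\mu}^{\hat w}$.

The algorithm uses $A$ and $\gamma$, but neither $M$ nor the state space. Step 4 is $Q$-aggregation (Dai, Rigollet and Zhang 2012), which Bellec (2018) combined with unbiased risk estimates for affine estimators.

### 3.2 Where the rate comes from

The following informal count guides both bounds. On a run of about $\sqrt L$ observations, Gaussian noise lets us resolve roughly $b=L^{p/2}$ functions of each mean. To remember $k$ consecutive choices among these functions, the chain needs $b^k$ dimensions of $L^2(\nu)$. By A3, carrying so many dimensions through one transition attenuates them by $b^{-\gamma k}$.

An arbitrary interaction among $2d$ consecutive means requires this memory to be built up and then released. It therefore has strength about $b^{-\gamma d^2}$, and it has $b^{2d}$ free coefficients. Setting the strength equal to the noise level $n^{-1/2}$ gives $b^{2d}=\mathcal E_n$.

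## 4 Asymptotic properties of the estimator

The main step for the upper bound is an entropy estimate that is uniform over state spaces.

**Lemma 2.** For $a\in\{1/2,1\}$ there is an $n^{-a}$-net whose cardinality has logarithm at most $\Lambda^C\mathcal E_n^{\sqrt{2a}}$.

The first theorem places no distribution on the means.

**Theorem 1.** Fix $A>0$, $p\ge1$ and $\gamma\ge1/2$. For all large $n$ and every $\boldsymbol\mu\in[-A,A]^{pn}$ in model (1), the estimator of Algorithm 1 satisfies, with probability at least $1-n^{-2}$,
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\inf_{P\in\mathcal P_\gamma(A,\Lambda)}\|\delta_P(\boldsymbol X)-\boldsymbol\mu\|^2+\Lambda^C\mathcal E_n .$$

The competing prior may be chosen after seeing both $\boldsymbol X$ and $\boldsymbol\mu$. The next theorem shows that the remainder is optimal up to a power of $\Lambda$, even when the model is correct.

**Theorem 2.** Fix $A>0$, $p\ge1$, $\gamma\ge1/2$ and $M>1$. Then
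$$\mathrm{Reg}_n\{\mathcal P_\gamma(A,M)\}=\frac1n\exp\Big\{\sqrt{(p/\gamma)\log n\,\log\log n}+O\big(\sqrt{\log n}\big)\Big\}.$$
The same formula holds for the larger class $\mathcal P_\gamma(A,e^{\sqrt{\log n}})$. It also holds for the subclass of $\mathcal P_\gamma(A,M)$ in which $\theta_i=\mu_i$ and $\nu$ is uniform on $[-A,A]^p$. Under A1 and A2 alone, the leading term in the exponent is $\sqrt{2p\log n\log\log n}$.

**Remark 1.** The leading term depends on neither $A$ nor $M$. Allowing the transition density to differ from 1 by one percent already rules out the polylogarithmic total regret of the independent case, even if the marginal prior is known.

Fast mixing alone does not explain the upper bound. If we keep only the lower half of A2, the chain still mixes geometrically, but the conclusion fails.

**Theorem 3.** Fix $A>0$, $p\ge1$ and $\rho\in(0,1)$. Let $\mathcal D$ be the class of hidden Markov priors that satisfy A1 and whose transition kernel dominates $\rho\nu$ from every state. There is $c=c(A,p,\rho)>0$ such that $\mathrm{Reg}_n(\mathcal D)\ge n^{-1+c}$ for all large $n$.

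Several ingredients of the proofs have precedents:

- Likelihoods are written as operator products, as in Jaeger (2000). Projecting on both forward and backward vectors to obtain a quadratic error is familiar in model reduction (Antoulas 2005).
- Bounding a derivative through polynomial approximation is central to Chen and Wu (2026).
- Our use of two nets is related to Rakhlin, Sridharan and Tsybakov (2017).
- The lower bound builds on the orthogonal perturbations of Polyanskiy and Wu (2021), and uses a standard induction for hard-core partition functions (Scott and Sokal 2005).

The new steps are the approximation with a different rank at each lag in Lemma 2, and the construction of bounded transition densities that attain the resulting bound.

## 5 Discussion

For bounded means and transition densities bounded above and below, an arbitrary hidden Markov prior can be learned for shrinkage at a nearly parametric rate. The effective number of parameters is $\mathcal E_n$.

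The results are asymptotic, and the $O(\sqrt{\log n})$ term need not be small at practical sample sizes. Algorithm 1 uses a net of superpolynomial size, so it is a statistical benchmark and does not replace the Baum–Welch algorithm in practice. We have not treated unbounded means, unknown noise covariance, or chains with no lower bound on the transition density.

## References

Abraham K, Gassiat E, Naulet Z (2023) Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293

Antoulas AC (2005) *Approximation of Large-Scale Dynamical Systems*. SIAM

Bellec PC (2018) Optimal bounds for aggregation of affine estimators. *Ann Statist* 46

Brown LD, Greenshtein E (2009) Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann Statist* 37

Cappé O, Moulines E, Rydén T (2005) *Inference in Hidden Markov Models*. Springer

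Chen J, Wu Y (2026) Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070

Dai D, Rigollet P, Zhang T (2012) Deviation optimal learning using greedy Q-aggregation. *Ann Statist* 40

De Castro Y, Gassiat E, Le Corff S (2017) Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. *IEEE Trans Inform Theory* 63

Gang B, Mukherjee G, Sun W (2020) Large-scale shrinkage estimation under Markovian dependence. arXiv:2003.01873

Gassiat E, Le Corff S, Lehéricy L (2020) Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J Mach Learn Res* 21

Han Q, Zhang CH (2026) Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596

Han Y, Jiang T, Wu Y (2024) Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454

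Jaeger H (2000) Observable operator models for discrete stochastic time series. *Neural Comput* 12

Jiang W, Zhang CH (2009) General maximum likelihood empirical Bayes estimation of normal means. *Ann Statist* 37

Lacour C (2008) Least squares type estimation of the transition density of a particular hidden Markov chain. *Electron J Stat* 2

Polyanskiy Y, Wu Y (2021) Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943

Rakhlin A, Sridharan K, Tsybakov AB (2017) Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23

Robbins H (1956) An empirical Bayes approach to statistics. *Proc Third Berkeley Symp* 1

Scott AD, Sokal AD (2005) The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J Stat Phys* 118

Stein C (1981) Estimation of the mean of a multivariate normal distribution. *Ann Statist* 9

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer

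Weissman T, Ordentlich E, Seroussi G, Verdú S, Weinberger MJ (2005) Universal discrete denoising: known channel. *IEEE Trans Inform Theory* 51

# Supplement

Replacing $\theta_i$ by $(\theta_i,\mu_i)$ changes neither the bounds on $q$ nor the nonzero singular values of $Q$. We may therefore assume that $\mu_i=m(\theta_i)$ for a function $m$. The time-reversed chain has operator $Q^*$ and satisfies the same assumptions.

## Proof of Lemma 1

Given $\boldsymbol X=\boldsymbol x$, the states form a Markov chain. Its kernel from time $j$ to time $j+1$ is
$$\frac{q(s,s')h_j(s')\nu(ds')}{\int q(s,\cdot)h_j\,d\nu},$$
where $h_j>0$ depends only on $x_{j+1},\dots,x_n$. This kernel dominates $\Lambda^{-2}h_j\nu/\int h_j\,d\nu$, so it contracts total variation by the factor $1-\Lambda^{-2}$.

Discarding the observations before time $i-\ell$ changes the law of $\theta_{i-\ell}$ but none of the later kernels. The posterior mean of $\mu_i$ therefore moves by at most $C(1-\Lambda^{-2})^\ell\le Ce^{-\Lambda}$. The same argument for the reversed chain discards the observations after time $i+\ell$. ∎

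## A bound on derivatives

**Lemma 3.** Fix $r_0>0$ and let $r=\lceil L\rceil$. Suppose that $F$ is holomorphic with $|F|\le B$ on $\{|z|\le r_0\}$, and real on the real axis. For $n\ge n_0(r_0)$,
$$|F'(0)|\le r^2\sum_{|k|\le r}|F(k/r^2)|+Bn^{-2}.$$

*Proof.* Differentiate at $0$ the Lagrange interpolant with nodes $k/r^2$, $|k|\le r$. The node $0$ has weight zero. The weight of node $k\neq0$ has modulus
$$\frac{r^2(r!)^2}{|k|(r-k)!(r+k)!}\le r^2.$$
The error has modulus $(r!)^2r^{-4r}|F^{(2r+1)}(t)|/(2r+1)!$ for some $|t|\le1/r$. By Cauchy's estimate this is at most $Br^{-2r}(2/r_0)^{2r+1}\le Bn^{-2}$. ∎

For a string $y=(y_1,\dots,y_k)$ of vectors in $\mathbb R^p$, let
$$g(y)=\mathbb E_P\prod_{j=1}^k\exp\{\langle y_j,\mu_j\rangle-|\mu_j|^2/2\}.$$
This is the likelihood ratio against pure noise. Let $x$ be a window, let $\mathbf e$ be the unit vector of one coordinate of its central observation, and let $\xi$ be the matching coordinate of the central mean. Then
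$$g(x+z\mathbf e)/g(x)=\mathbb E_P(e^{z\xi}\mid x). \tag{2}$$
The matching coordinate of $\psi_P(x+z\mathbf e)$ is the logarithmic derivative of (2). For $|z|\le1/(3A)$ we have $|e^{z\xi}-1|<0.4$. Hence this coordinate is holomorphic and bounded by $3A$ on that disc, and Lemma 3 applies to it.

## Proof of Lemma 2

Fix $P\in\mathcal P_\gamma(A,\Lambda)$. In this proof all strings have entries in $[-6\sqrt L,6\sqrt L]^p$, and norms refer to $L^2(\nu)$.

**Step 1: operator form of the likelihood.** For a single entry $x$, let $\Phi_x$ be multiplication by $\exp\{\langle x,m\rangle-|m|^2/2\}$. This function lies between $\Lambda^{-C}$ and $\Lambda^C$. For a string $y$, put
$$T_y=Q\Phi_{y_1}\cdots Q\Phi_{y_k},$$
so that $g(y)=\langle1,T_y1\rangle$. For the empty string, $T_y=I$ and $g(y)=1$. Deleting the first or last entry of a string changes $g$ by a factor of at most $\Lambda^C$. Moreover,
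$$\Lambda^{-1}g(y)\le T_y1\le\Lambda g(y),\qquad g(y)g(y')\le\Lambda g(yy'),\qquad \|T_y\|\le\Lambda^Cg(y). \tag{3}$$

The first bound holds because $T_y1=Qh$ for some $h\ge0$ with $\int h\,d\nu=g(y)$. The second follows from the first and $g(yy')=\langle T_y^*1,T_{y'}1\rangle$. For the third, write $y=y'x$, where $x$ is the last entry. Then $|T_xv|\le\Lambda^C\|v\|$ pointwise, so $|T_yv|\le\Lambda^C\|v\|\,T_{y'}1\le\Lambda^Cg(y)\|v\|$.

**Step 2: a subspace close to all forward and backward vectors.** Let $b=L^{p/2}$, and let $2\le d\le L$ be an integer. We construct a subspace $\mathcal U$ containing $1$, of dimension at most $K=\lceil\Lambda^Cb^d\rceil$, with the following property. If $\Pi$ is the orthogonal projection on $\mathcal U$ and $\Pi^\perp=I-\Pi$, then for every nonempty string $y$,
$$\|\Pi^\perp T_y1\|\le\eta g(y),\qquad\|\Pi^\perp T_y^*1\|\le\eta g(y),\qquad\|\Pi^\perp T_y\|\le\kappa g(y). \tag{4}$$
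Here
$$\eta=\Lambda^{Cd}\big(b^{-\gamma d^2/2}+n^{-1}\big),\qquad\kappa=\Lambda^Cb^{-\gamma d},$$
and $C$ does not depend on $d$.

For $1\le k\le d$, let $V_k$ be the span of $1$ and the leading $\lceil b^{d-k}\rceil$ left singular vectors of $Q$ (all of them if there are fewer). Let $\Pi_k$ project on $V_k$, and set $E_k=(I-\Pi_k)Q$. By A3,
$$\|E_k\|\le\min\{1,\Lambda b^{-\gamma(d-k)}\}.$$
Write $\beta_k=T_{(y_k,y_{k+1},\dots)}1$. Then $\beta_k=\Pi_k\beta_k+E_k\Phi_{y_k}\beta_{k+1}$, and iteration gives
$$T_y1=\sum_{k=1}^dE_1\Phi_{y_1}\cdots E_{k-1}\Phi_{y_{k-1}}\Pi_k\beta_k+E_1\Phi_{y_1}\cdots E_d\Phi_{y_d}\beta_{d+1}. \tag{5}$$
If $y$ has length $j<d$, the sum stops at $k=j+1$ with no remainder, because $\beta_{j+1}=1\in V_{j+1}$.

Step 1 gives $\|\beta_k\|\le\Lambda^{Cd}g(y)$ for $k\le d+1$. The remainder in (5) therefore has norm at most $\Lambda^{Cd}b^{-\gamma d(d-1)/2}g(y)$. The factor $b^{\gamma d/2}$ can be absorbed in $\Lambda^{Cd}$.

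In the $k$th summand, expand the operators $\Phi_{y_1},\dots,\Phi_{y_{k-1}}$ in power series in their $p(k-1)$ scalar arguments. The terms of total degree above $L$ have total operator norm at most
$$\sum_{j>L}\frac{(6Apd\sqrt L)^j}{j!}\le e^{-L}\exp(6eApd\sqrt L)\le n^{-1}\Lambda^{Cd}.$$
For any $z\in(0,1)$, the number of remaining monomials is at most $z^{-L}(1-z)^{-p(k-1)}$. With $z=1-L^{-1/2}$, this is at most $\Lambda^2b^{k-1}$.

The operator coefficient of each monomial does not depend on $y$, and it is applied to a vector in $V_k$. Let $\mathcal V$ be the span of the images of $V_k$ under these coefficients, over all $k\le d$. Then $\mathcal V\supset V_1$ and
$$\dim\mathcal V\le\sum_{k=1}^d3b^{d-k}\Lambda^2b^{k-1}\le\Lambda^Cb^d.$$
The first bound in (4) holds whenever $\mathcal U\supset\mathcal V$.

For a string of length $k$, we have $T_y^*1=\Phi_{y_k}(Q^*\Phi_{y_{k-1}}\cdots Q^*\Phi_{y_1}1)$. Apply the same construction to the reversed chain, and expand the additional factor $\Phi_{y_k}$ to degree $L$. This multiplies the dimension by at most $(L+1)^p$ and yields a space $\mathcal V'$ for the second bound.

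Take $\mathcal U=\mathcal V+\mathcal V'$. Since $\mathcal U\supset V_1$, we have $\Pi^\perp T_y=\Pi^\perp E_1\Phi_{y_1}T_{(y_2,\dots)}$. The third bound in (4) now follows from (3).

**Step 3: the projected likelihood has quadratic error.** Define $d_0$ by $b^{\gamma d_0^2}=n^a$, and take $d=\lceil d_0+C_1\sqrt L/\log L\rceil$. Then
$$d\asymp\sqrt{L/\log L},\qquad\Lambda^{Cd}=n^{o(1)},\qquad b^{-\gamma d^2}\le n^{-a}\Lambda^{-\gamma pC_1d/2}.$$
Also, $b^{\gamma d}$ exceeds every fixed power of $\Lambda$. For a sufficiently large constant $C_1$ we obtain
$$\eta^2\le n^{-a}\Lambda^{-d},\qquad N\Lambda\kappa\le\tfrac12,\qquad K^2\le\Lambda^Cb^{2d_0}=\Lambda^C\mathcal E_n^{\sqrt{2a}}. \tag{6}$$

For a string $x$ of length $N$, define
$$\tilde g(x)=\langle1,T_{x_1}\Pi T_{x_2}\Pi\cdots\Pi T_{x_N}1\rangle.$$
Substitute $\Pi=I-\Pi^\perp$ and expand. The term with no factor $\Pi^\perp$ is $g(x)$. A term with $j\ge1$ such factors cuts $x$ into nonempty strings $y^0,\dots,y^j$. Up to sign, it equals
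$$\big\langle\Pi^\perp T_{y^0}^*1,\ (\Pi^\perp T_{y^1})\cdots(\Pi^\perp T_{y^{j-1}})\,\Pi^\perp T_{y^j}1\big\rangle.$$
By (3) and (4), its modulus is at most $\eta^2\kappa^{j-1}\Lambda^jg(x)$. There are at most $N^j$ such terms. Hence (6) gives
$$|\tilde g(x)/g(x)-1|\le2N\Lambda\eta^2\le\Lambda^{C-d}n^{-a}. \tag{7}$$

**Step 4: discretization.** Choose an orthonormal basis of $\mathcal U$ that begins with $1$. For a single entry $x$, represent $\Pi T_x\Pi$ by a $K\times K$ matrix, padding with zeros if necessary. This matrix has an expansion over multi-indices,
$$B(x)=\sum_\alpha B_\alpha x^\alpha/\alpha!,\qquad \|B_\alpha\|\le A^{|\alpha|}.$$
The projected likelihood is the $(1,1)$ entry of $B(x_1)\cdots B(x_N)$.

Put two priors in the same class if, for all $|\alpha|\le N^2$, the corresponding entries of $B_\alpha$ fall in the same cell of a grid of width $e^{-N^2}$. The logarithm of the number of classes is at most
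$$CK^2N^{2p+2}\le\Lambda^C\mathcal E_n^{\sqrt{2a}}.$$

Let $P$ and $P'$ be in the same class, and use primes for the quantities of $P'$. Bounding the tail of the series as in Step 2 gives $\|B(x)-B'(x)\|\le K\Lambda^Ce^{-N^2}$. Both matrices have norm at most $\Lambda^C$, and $g\ge\Lambda^{-CN}$ on strings of length $N$. Thus $|\tilde g-\tilde g'|\le e^{-N^2/2}g$. Together with (7), this gives
$$|g'/g-1|\le\Lambda^{C-d}n^{-a}\quad\text{on }[-6\sqrt L,6\sqrt L]^{pN}.$$

For $x\in\mathcal B$, each coordinate of $\psi_P(x)-\psi_{P'}(x)$ has the form
$$\frac{\partial_{\mathbf e}(g-g')}{g}+\frac{\partial_{\mathbf e}g'}{g'}\Big(\frac{g'}g-1\Big),\qquad\text{where }\Big|\frac{\partial_{\mathbf e}g'}{g'}\Big|\le A.$$
By (2), the function $F(z)=(g-g')(x+z\mathbf e)/g(x)$ is bounded by $3e^A$ on the unit disc. It is bounded by $\Lambda^{C-d}n^{-a}$ on $[-1,1]$. Lemma 3 gives
$$|\psi_P(x)-\psi_{P'}(x)|\le\Lambda^{C-d}n^{-a}+Cn^{-2}\le n^{-a},$$
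since $d\to\infty$. Choosing one prior from each class yields the net. ∎

## Proof of Theorem 1

Sums over $i$ run over interior indices. For a window rule or a difference of two window rules $\chi$, write $\chi_i=\chi(X_{W_i})$ and
$$\Delta(\chi)=2\sum_i\{\langle\epsilon_i,\chi_i\rangle-\operatorname{div}_0\chi(X_{W_i})\},\qquad S(\chi)=\sum_i|\chi_i|^2.$$

**Step 1: a deterministic inequality.** Put $\mathrm{loss}_j=\|\hat{\boldsymbol\mu}^j-\boldsymbol\mu\|^2$. Expanding squares gives
$$\mathrm{loss}_j-\mathrm{loss}_k=\mathrm{SURE}_j-\mathrm{SURE}_k+\Delta(\psi_j-\psi_k).$$
Let $V=\sum_j\hat w_j\|\hat{\boldsymbol\mu}^j-\hat{\boldsymbol\mu}\|^2$. The derivative of the criterion at $\hat w$ towards the $k$th vertex of the simplex is nonnegative. That is,
$$\sum_j\hat w_j(\mathrm{SURE}_j-\mathrm{SURE}_k)\le\tfrac12\big(V-\|\hat{\boldsymbol\mu}^k-\hat{\boldsymbol\mu}\|^2\big).$$
We also have
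$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2=\sum_j\hat w_j\,\mathrm{loss}_j-V,\qquad V+\|\hat{\boldsymbol\mu}^k-\hat{\boldsymbol\mu}\|^2=\sum_j\hat w_jS(\psi_j-\psi_k).$$
Combining these relations, for every $k$,
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\mathrm{loss}_k+\max_j\big\{\Delta(\psi_j-\psi_k)-\tfrac12S(\psi_j-\psi_k)\big\}. \tag{8}$$

**Step 2: deviations for one pair of rules.** Let $\chi$ be a difference of two window rules. Put $v=\mathbb ES(\chi)$ and $B=\sup_{\mathcal B}|\chi|$. Let $\Omega$ be the event that all noise coordinates have modulus at most $4\sqrt L$, and let $\Omega_i$ be the same event for the coordinates in $W_i$. Then $\mathbb P(\Omega^c)\le2pn^{-7}$.

Let $Y_i$ be the $i$th summand of $\Delta(\chi)$ multiplied by $1_{\Omega_i}$. The untruncated summand has mean zero by Stein's identity. Its second moment is bounded, because $\operatorname{div}_0\psi_P$ is the trace of a posterior covariance matrix. By Cauchy–Schwarz, $|\mathbb EY_i|\le n^{-2}$.

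Apply Lemma 3 to each term of the divergence. On $\Omega_i$, all the shifted windows lie in $\mathcal B$. A shift of size at most $1/L$ changes the Gaussian density by a bounded factor on that event. Therefore
$$|Y_i|\le CL^3(B+n^{-2}),\qquad\mathbb EY_i^2\le CL^6(\mathbb E|\chi_i|^2+n^{-4}).$$
Within each residue class of $i$ modulo $N$, the windows are independent. Apply Bernstein's inequality in each class to the $Y_i$ and to the bounded variables $|\chi_i|^2$. For $t\ge1$, outside an event of probability $3Ne^{-t}$, we have on $\Omega$
$$|\Delta(\chi)|\le\Lambda^C\big\{\sqrt{(v+1)t}+(B+n^{-2})t\big\},\qquad v\le2S(\chi)+\Lambda^Ct. \tag{9}$$

**Step 3: two nets.** Take the $n^{-1/2}$-net of Lemma 2, of size $J_0$. For each $j$, choose a member $\bar\psi_j$ within $n^{-1/2}$ of $\psi_j$ on $\mathcal B$.

First apply (9) to every $\chi=\psi_j-\bar\psi_j$, with $t=\log J+4L\le\Lambda^C\mathcal E_n^{\sqrt2}$. Here $B\le n^{-1/2}$ and $v\le2$, so
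$$|\Delta(\psi_j-\bar\psi_j)|\le\Lambda^C\mathcal E_n^{1/\sqrt2}.$$
Next apply (9) to all differences of members of the coarse net, with $t=2\log J_0+4L\le\Lambda^C\mathcal E_n$. The arithmetic–geometric mean inequality gives
$$|\Delta(\bar\psi_j-\bar\psi_k)|\le\tfrac14S(\bar\psi_j-\bar\psi_k)+\Lambda^C\mathcal E_n.$$
With probability at least $1-n^{-2}$, the event $\Omega$ and all these bounds hold together. On $\Omega$ we also have $S(\bar\psi_j-\bar\psi_k)\le2S(\psi_j-\psi_k)+8$. Since $\Delta$ is linear, the maximum in (8) is at most $\Lambda^C\mathcal E_n$ for every $k$.

Finally, given $P$, choose $\psi_k$ within $1/n$ of $\psi_P$ on $\mathcal B$. By Lemma 1, on $\Omega$ the vectors $\hat{\boldsymbol\mu}^k$ and $\delta_P(\boldsymbol X)$ differ by at most $2/n$ at each interior index. There are $2\ell$ other indices, so
$$\mathrm{loss}_k\le\|\delta_P(\boldsymbol X)-\boldsymbol\mu\|^2+C\ell.$$
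Substituting this in (8) completes the proof. ∎

## A family of priors with large regret

Let $\lambda$ be the uniform law on $[-A,A]^p$. Let $f_0$ be the density of $X=\mu+\epsilon$ when $\mu\sim\lambda$.

**Lemma 4.** Let $r\ge2$ be an integer and $b=r^p$. There are functions $u_1,\dots,u_b$ with $\int u_l\,d\lambda=0$ such that the functions $e_l(x)=\mathbb E\{u_l(\mu)\mid X=x\}$ are orthonormal in $L^2(f_0)$, and
$$\sum_l|u_l|\le\Gamma:=e^{Cr\log r}\quad\text{on }[-A,A]^p.$$

*Proof.* By taking tensor products, it suffices to treat $p=1$. Let $u$ be a polynomial of degree at most $r$, and put $e(x)=\mathbb E\{u(\mu)\mid X=x\}$. Let $\tilde u$ be the polynomial with $\mathbb E\tilde u(t+\epsilon)=u(t)$ for all $t$. Its Hermite expansion gives
$$\mathbb E\tilde u(t+\epsilon)^2=\sum_ju^{(j)}(t)^2/j!.$$
Markov's polynomial inequality, $\|u'\|_\infty\le(r^2/A)\|u\|_\infty$ on $[-A,A]$, yields $\|\tilde u\|_{L^2(f_0)}\le(Cr)^{2r}\|u\|_\infty$. Expansion in Legendre polynomials gives $\|u\|_\infty\le(r+1)\|u\|_{L^2(\lambda)}$. Finally,
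$$\|u\|_{L^2(\lambda)}^2=\mathbb E\{u(\mu)\tilde u(X)\}=\mathbb E\{e(X)\tilde u(X)\}.$$
Together these imply $\|u\|_\infty\le(r+1)^2(Cr)^{2r}\|e\|_{L^2(f_0)}$. Thus $u\mapsto e$ is injective on the $r$-dimensional space of centred polynomials. Take the preimages of an orthonormal basis of its image. ∎

Fix an integer $D\ge2$, and call $D$ consecutive integers a *block*. For a function $H$ of $D$ arguments and a finite set $I\subset\mathbb Z$, define
$$Z_I[H](x)=\sum_{\mathcal J}\prod_{J\in\mathcal J}H(x_J).$$
The sum is over all families $\mathcal J$ of disjoint blocks in $I$, including the empty family.

If $|H|\le\tau$ and $D^2\tau\le1/4$, then every $Z_I$ is positive and
$$|Z_I/Z_{I\setminus\{t\}}-1|\le2D\tau\qquad(t\in I). \tag{10}$$
To see this, use induction on $|I|$ in the identity
$$Z_I=Z_{I\setminus\{t\}}+\sum_{J:\,t\in J\subset I}H(x_J)Z_{I\setminus J}.$$
There are at most $D$ summands, and the induction hypothesis gives $Z_{I\setminus J}/Z_{I\setminus\{t\}}\le(1-2D\tau)^{-D}\le2$.

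If $H$ is also centred in each argument, integrating out $x_t$ turns $Z_I$ into $Z_{I\setminus\{t\}}$. The $Z_I$ are then the marginal densities of a stationary process.

Put $\zeta=n^{-1/2}/L$. For signs $\omega=(\omega_w)$ indexed by words $w\in\{1,\dots,b\}^D$, set
$$H_\omega=\zeta\sum_w\omega_w\,u_{w_1}\otimes\cdots\otimes u_{w_D},\qquad h_\omega=\zeta\sum_w\omega_w\,e_{w_1}\otimes\cdots\otimes e_{w_D}.$$
Write $[n]=\{1,\dots,n\}$.

**Lemma 5.** Suppose that $D\le L$ and $\Gamma^D\le n^{1/5}$. Then $Z_{[n]}[H_\omega]$ is the density of a prior $P_\omega$ with respect to $\lambda^{\otimes n}$, and
$$\mathrm{Reg}_n(\{P_\omega\}_\omega)\ge c\,b^D/(nL^2).$$

*Proof.* Both $H_\omega$ and $h_\omega$ are centred in each argument and bounded by $\tau=n^{-3/10}$, so (10) applies. Under $P_\omega$, the density of $\boldsymbol X$ with respect to $f_0^{\otimes n}$ is $Z_{[n]}[h_\omega]$. In this proof, $Z_I$ means $Z_I[h_\omega]$.

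*Neighbouring priors are close.* The conditional density of $X_t$ given the past, relative to $f_0$, is $Z_{[t]}/Z_{[t-1]}\ge1/2$. It equals $1$ for $t<D$. For $t\ge D$ it equals
$$1+h_\omega(x_{t-D+1},\dots,x_t)\frac{Z_{[t-D]}}{Z_{[t-1]}}=1+h_\omega(x_{t-D+1},\dots,x_t)+O(D^2\tau^2).$$
Any $D-1$ consecutive observations are independent with density $f_0$. Suppose that $\omega$ and $\omega'$ differ in one sign. Use the chain rule, and bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence. The divergence between the two laws of $\boldsymbol X$ is then at most
$$Cn(\zeta^2+D^4\tau^4)=o(1).$$
In particular, their total variation distance is at most $1/2$.

Under this condition, Assouad's lemma (Tsybakov 2009, Chapter 2) states that every sign-valued estimator satisfies
$$\operatorname{avg}_\omega\mathbb E_\omega\|\hat\omega-\omega\|^2\ge b^D. \tag{11}$$

*An estimator of the means yields an estimator of the signs.* Fix $D\le i\le n-D$. Let $W=\{i-D+1,\dots,i+D-1\}$ and $F_\omega(x_W)=\sum_{J\ni i}h_\omega(x_J)$. The derivatives of $h_\omega$ are posterior covariances, under the product prior, between $H_\omega$ and coordinates of the means. They are therefore $O(\tau)$. By Tweedie's formula and (10),
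$$\delta_{P_\omega,i}(\boldsymbol x)=\delta_0(x_i)+\sum_{J\ni i}\nabla_ih_\omega(x_J)\frac{Z_{[n]\setminus J}}{Z_{[n]}}=\delta_0(x_i)+\nabla_iF_\omega(x_W)+O(D^3\tau^2),$$
where $\delta_0$ is the Bayes rule for $\lambda$.

Again by (10), $Z_{[n]}\ge Z_{[n]\setminus W}/2$, and $Z_{[n]\setminus W}$ is the marginal density of $X_{W^c}$. Hence, for any estimator,
$$\mathbb E_\omega|\hat\mu_i-\delta_{P_\omega,i}|^2\ge\tfrac14\,\mathbb E_\omega\big\|\hat\mu_i(\cdot,X_{W^c})-\delta_0-\nabla_iF_\omega\big\|^2_{L^2(f_0^{\otimes W})}-CD^6\tau^4.$$
Let $\hat\omega=\hat\omega(X_{W^c})$ minimize the norm on the right over all sign vectors. By the triangle inequality, its value at $\omega$ is at least $\frac12\|\nabla_i(F_{\hat\omega}-F_\omega)\|$.

The law $f_0$ satisfies a Poincaré inequality with constant $1+4A^2/\pi^2$, since it is the convolution of a standard Gaussian law and the uniform law on a cube. Each $F_\omega$ is centred in $x_i$, and its terms for different blocks are orthogonal. Thus
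$$\|\nabla_i(F_{\hat\omega}-F_\omega)\|^2\ge c\|F_{\hat\omega}-F_\omega\|^2\ge c\zeta^2\|\hat\omega-\omega\|^2.$$
Average over $\omega$, apply (11), and sum over $i$. Since $D^6\tau^4=o(\zeta^2)$, the lemma follows. ∎

## Proof of Theorem 2

For the upper bounds, integrate Theorem 1 over $\boldsymbol\mu\sim P$. The exceptional event contributes at most $Cn\cdot n^{-2}$ to the total risk.

For the lower bounds, we realize the priors $P_\omega$ by chains in $\mathcal P_\gamma(A,M)$.

**Step 1: parameters.** Take $r=\lfloor\sqrt L/\log L\rfloor$ in Lemma 4, so that $b=r^p$ and $\Gamma\le\Lambda^C$. Define $d_0$ by $b^{\gamma d_0^2}=n^{1/2}$, and put
$$d=\lfloor d_0-C_2\sqrt L/\log L\rfloor,\qquad D=2d,$$
where the constant $C_2$ is chosen below. Then $d\asymp\sqrt{L/\log L}$ and $\Gamma^D=n^{o(1)}$, so Lemma 5 applies. Since $\log b=(p/2)\log L-O(\log\log L)$,
$$\log b^D=\sqrt{2L\log b/\gamma}-O(\sqrt L)=\log\mathcal E_n-O(\sqrt L). \tag{12}$$

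Let $c_0=\min\{4^{-1-\gamma},(1-M^{-1})/4\}$, and set
$$a_k=\frac{c_0\,b^{-\gamma k}}{d}\quad(k\ge1),\qquad a_*=\frac{\zeta\,\Gamma^{2d}}{\prod_{k=1}^{d-1}a_k^2}.$$
We have $a_*\le n^{-1/2}\Lambda^{Cd}b^{\gamma d^2}$. Because $\log b\ge(\log L)/3$, we also have $b^{\gamma d^2}\le n^{1/2}\Lambda^{-\gamma C_2d/3}$. Choose $C_2$ so large that $a_*\le\Lambda^{-d}$.

**Step 2: the chain.** A state is a pair $s=(\mu,z)$. Under $\nu$, the mean $\mu$ has law $\lambda$ and is independent of $z$. The component $z$ consists of two families $(\xi_w)$ and $(\xi'_w)$, indexed by words of length at most $d-1$ over $\{1,\dots,b\}$. They are distributed as follows.

- The pair $(\xi_\emptyset,\xi'_\emptyset)$ equals $(2,0)$ or $(0,2)$, each with probability $1/2$.
- For odd $k$, the $\xi_w$ with $|w|=k$ are independent fair signs.
- For even $k\ge2$, one uniformly chosen word of length $k$ has $\xi_w=\pm b^{k/2}$, with a fair sign. The other $\xi_w$ of that length are zero.
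- For each $k\ge1$, the level $(\xi'_w)_{|w|=k}$ has the same law as $(\xi_w)_{|w|=k}$.

The initial pair and all the positive levels of both families are mutually independent. In particular, the variables $\xi_w,\xi'_w$ with $w\ne\emptyset$ are centred and orthonormal. Alternating the two kinds of level is what will keep the transition density bounded.

For a word $v$ followed by a letter $l$, put
$$\alpha_{vl}(s)=\xi_v\,u_l(\mu)/\Gamma,\qquad\alpha'_{vl}(s)=\xi'_v\,u_l(\mu)/\Gamma.$$
For $1\le k<d$, define
$$R_k(s,s')=a_k\sum_{|w|=k}\alpha_w(s)\xi_w(s'),\qquad R'_k(s,s')=a_k\sum_{|w|=k}\xi'_w(s)\alpha'_w(s').$$
Writing $\overline{w'}$ for the reversal of the word $w'$, define
$$R_d(s,s')=a_*\sum_{|w|=|w'|=d}\omega_{w\overline{w'}}\,\alpha_w(s)\alpha'_{w'}(s'),$$
and set
$$q=1+R_d+\sum_{k<d}(R_k+R'_k).$$
Each of the kernels $R_k,R'_k,R_d$ is centred in both arguments. Hence $q$ integrates to $1$ in each argument.

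**Step 3: A2 and A3.** Let $k<d$. If $k$ is even, only one word $w$ contributes to $R_k(s,s')$. If $k\ge3$ is odd, only one prefix $v$ of length $k-1$ contributes. Using $\sum_l|u_l|\le\Gamma$, we obtain in both cases, and also for $k=1$,
$$|R_k|\le2a_kb^{k/2}\le2c_0/d.$$
The last inequality uses $\gamma\ge1/2$.

For any coefficients $(t_w)_{|w|=k}$, orthogonality and Cauchy–Schwarz give $\|\sum_wt_w\alpha_w\|^2\le2\sum_wt_w^2$. Thus $R_k$ has operator norm at most $2a_k$ and rank at most $b^k$. The same three bounds hold for $R'_k$. They also hold for $R_d$, because
$$|R_d|\le4b^{3d}\Lambda^{-d}\le a_d.$$

It follows that $|q-1|\le4c_0$. So $q$ is a transition density with invariant law $\nu$, and A2 holds.

For A3, note first that $\sigma_1=1$. Given $j\ge2$, let $k\ge0$ be the smallest integer with $j<4b^{k+1}$. The constant kernel and the kernels of index at most $k$ have total rank at most $1+2(b+\dots+b^k)<j$. The remaining kernels have total norm at most $4da_{k+1}$. Hence
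$$\sigma_j\le4c_0b^{-\gamma(k+1)}\le4^{1+\gamma}c_0\,j^{-\gamma}\le j^{-\gamma}.$$

**Step 4: the law of the means.** The density of $\boldsymbol\mu$ is the average of $\prod_{i<n}q(s_i,s_{i+1})$ over independent $z_1,\dots,z_n$. Expand each factor into its rank-one terms.

Each site then has an incoming factor $1$, $\xi_w$ or $\alpha'_w$, and an outgoing factor $1$, $\alpha_w$ or $\xi'_w$, with $w\ne\emptyset$. The incoming factor at site $1$ and the outgoing factor at site $n$ are $1$. By orthogonality and $\xi_\emptyset\xi'_\emptyset=0$, the only pairs with nonzero average over $z_i$ are $(1,1)$ and
$$(1,\alpha_l),\qquad(\xi_v,\alpha_{vl}),\qquad(\alpha'_{vl},\xi'_v),\qquad(\alpha'_l,1).$$
Each of these four has average $u_l(\mu_i)/\Gamma$.

Consequently, in a surviving term, every maximal run of nonconstant factors passes through
$$R_1,\dots,R_{d-1},R_d,R'_{d-1},\dots,R'_1$$
in this order. It builds up a word $w$ one letter at a time and then removes the letters of a word $w'$. The run occupies a block $J$ of $D$ sites, and different runs occupy disjoint blocks. Summing over $w$ and $w'$, the run contributes
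$$a_*\prod_{k<d}a_k^2\;\Gamma^{-2d}\,\zeta^{-1}H_\omega(\mu_J)=H_\omega(\mu_J).$$
Thus $\boldsymbol\mu$ has density $Z_{[n]}[H_\omega]$. Lemma 5 and (12) give
$$\mathrm{Reg}_n\{\mathcal P_\gamma(A,M)\}\ge\Lambda^{-C}\mathcal E_n/n.$$

**Step 5: means that are themselves Markov.** The variable $z$ takes finitely many values. Cut the cube into $k$ equal slabs along its first coordinate. Cut each slab into thinner slabs, one for each value of $z$, with widths proportional to the probabilities of these values. Map each thin slab affinely onto its parent slab, and record its value of $z$.

Up to null sets, this is a measure-preserving bijection $\iota$ from $([-A,A]^p,\lambda)$ to the state space. The variables $\tilde\mu_i=\iota^{-1}(\theta_i)$ form a Markov chain with invariant law $\lambda$. Its transition density has the same bounds and singular values as $q$, and $|\tilde\mu_i-\mu_i|\le2A/k$.

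It suffices to consider estimators with values in $[-A,A]^{pn}$. For fixed $n$, their risks are Lipschitz in $\boldsymbol\mu$, uniformly over the estimator. As $k\to\infty$, their risks under the new priors therefore converge uniformly to those under $P_\omega$, and so do the Bayes risks. The lower bound passes to this subclass. ∎

## Proof of Theorem 3

Take $r=2$ in Lemma 4. Let $D=\lfloor c_1L\rfloor$, where $c_1\in(0,1)$ is so small that $\{\Gamma/(1-\rho)\}^D\le n^{1/5}$. Put $H'_\omega=(1-\rho)^{-(D-1)}H_\omega$. Then $|H'_\omega|\le n^{-3/10}$, so by (10) the densities $Z_I[H'_\omega]$ define a stationary process indexed by $\mathbb Z$.

The entire past of this process is a stationary Markov chain. Call its kernel $\mathsf K$ and its invariant law $\nu$, and let $m$ return the most recent coordinate. The chain with kernel $\rho\nu+(1-\rho)\mathsf K$ defines a prior in $\mathcal D$. It restarts from $\nu$ with probability $\rho$, independently at each step.

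Given the restart times, the segments of means are independent, with densities $Z_I[H'_\omega]$. A block lies inside a single segment with probability $(1-\rho)^{D-1}$, and these events are independent for disjoint blocks. Averaging over the restart times therefore gives the density $Z_{[n]}[H_\omega]$.

Thus $\mathcal D$ contains every $P_\omega$. Lemma 5 bounds its regret below by a constant multiple of $2^{pD}/(nL^2)$, which is at least $n^{-1+c}$ for some $c>0$ and all large $n$. ∎
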